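\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{A short proof of the polarization criterion for the Friedkin-Johnsen model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated averaging can leave a group further from neutrality than it started. For the Friedkin-Johnsen model with stable dynamics, Biondi, Boldrini, Passarella and Conti determined when this happens: the sum of the squared opinions, and likewise the sum of their absolute values, can increase if and only if the matrix mapping initial to final opinions is not doubly stochastic. They also expressed this condition through the influence weights and the susceptibilities. We give a short, self-contained proof of their whole theorem. It rests on a single test, in which each node starts from an opinion proportional to its social power. One identity then settles both indices, without singular values or induced matrix norms. A variant of the calculation bounds the largest possible increase from both sides.
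\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{eople} revise their views by listening to each other, and one would like to know when such exchanges make a group more extreme. In the Friedkin-Johnsen (FJ) model~\cite{FJ}, each person repeatedly averages a fixed prejudice with the opinions of their contacts. No opinion ever leaves the range of the prejudices, but the group as a whole may still drift towards one end of that range.

The main theorem of Biondi, Boldrini, Passarella and Conti~\cite[Theorem~3]{BBPC} characterizes the stable FJ systems in which the distance from neutrality can grow. It allows directed graphs and arbitrary susceptibilities, and it covers three indices, called $P_2$, $P_3$ and $P_4$.

Our first contribution is a short proof of this theorem in the same generality (Theorem~\ref{thm:main}). The proof shows that only one prejudice has to be tried: if any prejudice increases one of the three indices, then the normalized vector of social powers increases all of them. Our second contribution is a pair of closed-form bounds on the largest increase (Theorem~\ref{thm:bounds}).

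\subsection{Background and motivation}

Earlier work dealt with undirected graphs and special averaging models. Gionis \emph{et al.}~\cite{GTT} showed that a restricted FJ model preserves the mean opinion, and Dandekar \emph{et al.}~\cite{DGL} studied disagreement between neighbours. The general criterion is due to~\cite{BBPC}, where polarizing prejudices come from two separate constructions. If $H$ denotes the map from prejudices to final opinions, a leading eigenvector of $H^TH$ is used for $P_2,P_3$, and a coordinate vector is used for $P_4$~\cite[Theorems~5 and~6]{BBPC}.

The proof of the criterion is deferred in~\cite{BBPC} to a supplementary appendix. That appendix was not available to us, so we cannot compare with it line by line, and we know of no other published proof. We therefore compare with the shortest argument we can assemble from textbook results~\cite{HJ}. Let $H$ be row-stochastic of order $n$, with column sums $\bm c=H^T\one$. For $P_4$, one invokes the formula $\|H\|_1=\max_jc_j$. For $P_2,P_3$, one direction follows from Schur's bound $\|H\|_2^2\le\|H\|_1\|H\|_\infty$. The other follows from
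\[
\|H\|_2=\|H^T\|_2\ge\|\bm c\|_2/\sqrt n\ge1
\]
and the equality case of the Cauchy-Schwarz inequality. This argument treats the two norms separately and imports four results.

The proof below imports none of them. It merges the two cases through the identity
\[
\|H\bm c\|_1=\|\bm c\|_2^2,
\]
which is an exchange of two sums. The only estimates it needs are the convexity of $|x|$ and $x^2$, and the inequality $x^2\ge2x-1$.

The ingredients have a history. Column sums of $H$ are Friedkin's measure of social power~\cite{F91,PT}. The convexity step is the classical one for doubly stochastic matrices~\cite{HLP}. Applying the transpose to a fixed vector is the device used to show that a contraction and its adjoint have the same fixed vectors~\cite{RN}, and related lower bounds on the largest singular value appear in~\cite{Nik}. What we add is the use of $\bm c$ as a common test for all three indices, and the direct verification that this allows.

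\section{Modelling framework}

\subsection{The generalized Friedkin-Johnsen model}

The nodes are $\mathcal V=\{1,\dots,n\}$, and $\one$ is the all-ones vector. The weight $w_{ij}\ge0$ is the influence of $j$ on $i$, and $W=(w_{ij})$ satisfies $W\one=\one$. We assume neither symmetry nor connectivity. Node $i$ has a \emph{prejudice} $s_i\in[-1,1]$ and a \emph{susceptibility} $\lambda_i\in[0,1]$. It is \emph{naive} if $\lambda_i=1$. With $\Lambda=\operatorname{diag}(\lambda_i)$, the generalized model (gFJ) is
\begin{equation}
\bm z(k+1)=(I-\Lambda)\bm s+\Lambda W\bm z(k).
\end{equation}
As in~\cite{BBPC}, we take $\Lambda W$ to be \emph{stable}, that is, $(\Lambda W)^k\to0$. Unrolling the recursion shows that $\bm z(k)$ tends to the final opinion $\bm z=H\bm s$, where
\begin{equation}\label{eq:H}
H=\sum_{k\ge0}(\Lambda W)^k(I-\Lambda)=(I-\Lambda W)^{-1}(I-\Lambda).
\end{equation}
The matrix $H=(h_{ij})$ is called $H_g$ in~\cite{BBPC}. Stability holds whenever the inverse in~\eqref{eq:H} exists, so it excludes no case in which $H_g$ is defined.\footnote{The nonnegative vectors $(\Lambda W)^k\one$ decrease entrywise to a fixed vector of $\Lambda W$. If $I-\Lambda W$ is invertible, that vector is zero. The row sums of the nonnegative matrices $(\Lambda W)^k$ then tend to zero, and so do their entries.}

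The \emph{social power} of node $j$ is the column sum
\begin{equation}
c_j=\sum_i h_{ij},
\end{equation}
the total weight of its prejudice in the final opinions. A nonnegative square matrix is \emph{doubly stochastic} if all its row sums and column sums equal one.

\subsection{Polarization metrics}

Both definitions are taken from~\cite{BBPC}.

\begin{definition}[Polarization]
Given an index $\Phi$, the \emph{shift} of $\bm s$ is $\Delta_\Phi(\bm s)=\Phi(H\bm s)-\Phi(\bm s)$. A prejudice $\bm s\in[-1,1]^n$ is \emph{$\Phi$-polarizing} if its shift is positive. The model is \emph{$\Phi$-polarizing} if it has such a prejudice.
\end{definition}

\begin{definition}[Indices]
For $\bm x\in\mathbb R^n$, let
\[
P_3(\bm x)=\sum_ix_i^2,\qquad P_4(\bm x)=\sum_i|x_i|,
\]
and let $P_2=P_3/n$.
\end{definition}

\section{gFJ polarizes exactly when social power is unequal}

\subsection{Polarization under $P_2$, $P_3$, and $P_4$}

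The following is Theorem~3 of~\cite{BBPC}, with an explicit polarizing prejudice added.

\begin{theorem}[gFJ: the polarization criterion]\label{thm:main}
Let $\Lambda W$ be stable and let $\Phi$ be any of $P_2,P_3,P_4$. Then gFJ is $\Phi$-polarizing if and only if $H$ is not doubly stochastic, and in that case $\bm c/n$ is a $\Phi$-polarizing prejudice. Moreover:
\begin{enumerate}
\item[(i)] if some node is naive, then $H$ is not doubly stochastic;
\item[(ii)] if no node is naive, then $H$ fails to be doubly stochastic exactly when some node $i$ satisfies
\begin{equation}\label{eq:balance}
\sum_{j}\frac{\lambda_jw_{ji}}{1-\lambda_j}\ne\frac{\lambda_i}{1-\lambda_i}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $P_2=P_3/n$, it suffices to treat $P_3$ and $P_4$. The series in~\eqref{eq:H} shows that $H$ is nonnegative, and $(I-\Lambda W)\one=(I-\Lambda)\one$ gives $H\one=\one$. Hence $c_j\ge0$ and $\sum_jc_j=n$, and $H$ is doubly stochastic exactly when
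\[
\delta:=\sum_j(c_j-1)^2=\sum_jc_j^2-n
\]
is zero.

For $\bm z=H\bm s$ and $p\in\{1,2\}$, convexity gives
\begin{equation}\label{eq:convex}
\sum_i|z_i|^p\le\sum_i\sum_jh_{ij}|s_j|^p=\sum_jc_j|s_j|^p.
\end{equation}
If $\delta=0$, then every $c_j$ is $1$, so neither index can increase.

If $\delta>0$, put $\bm y=H\bm c$, a nonnegative vector. Then
\begin{align}
P_4(\bm c)&=n,\notag\\
P_4(\bm y)&=\sum_{i,j}h_{ij}c_j=\sum_jc_j^2=P_3(\bm c)=n+\delta,\label{eq:key}\\
P_3(\bm y)&\ge\sum_i(2y_i-1)=n+2\delta.\notag
\end{align}
Both indices are therefore larger at $H\bm c$ than at $\bm c$. They are homogeneous, so $\bm c/n\in[0,1]^n$ is polarizing for both.

For (i), if $\lambda_j=1$, then column $j$ of $I-\Lambda$ is zero. So is column $j$ of $H$, and $c_j=0$.

For (ii), $H$ has the inverse $(I-\Lambda)^{-1}(I-\Lambda W)$, and $\one^TH=\one^T$ is equivalent to $\one^TH^{-1}=\one^T$. The claim follows from
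\[
(\one^TH^{-1})_i-1=\frac{\lambda_i}{1-\lambda_i}-\sum_j\frac{\lambda_jw_{ji}}{1-\lambda_j}.\qedhere
\]
\end{proof}

In words, the initial total opinion counts each prejudice once, while the final total counts the prejudice of node $j$ with weight $c_j$. Giving stronger opinions to more powerful nodes therefore raises the total. For the choice $\bm c$, line~\eqref{eq:key} says that the final value of $P_4$ is also the initial value of $P_3$, which is why one calculation serves both.

\subsection{How large the shift can be}

Dividing $\bm c$ by $n$ makes it admissible, but also shrinks its shift. One can instead cut its entries off at $1$. This refinement is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[gFJ: bounds on the largest shift]\label{thm:bounds}
Let $\Lambda W$ be stable. Put $s_j^*=\min\{c_j,1\}$ and $\bm d=\one-\bm s^*$. For $\Phi\in\{P_3,P_4\}$,
\begin{equation}
\|\bm d\|_2^2\le\Delta_\Phi(\bm s^*)\le\max_{\bm s\in[-1,1]^n}\Delta_\Phi(\bm s)\le\|\bm d\|_1.
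\end{equation}
For $P_4$, the indicator vector of $\{j:c_j>1\}$ attains the upper bound.
\end{theorem}

\begin{proof}
The vectors $\bm s^*=\one-\bm d$ and $H\bm s^*=\one-H\bm d$ lie in $[0,1]^n$, and each $d_j$ is either $0$ or $1-c_j$. Hence
\[
\Delta_{P_4}(\bm s^*)=\sum_j(1-c_j)d_j=\|\bm d\|_2^2.
\]
Expanding the squares gives
\begin{align*}
\Delta_{P_3}(\bm s^*)&=2\Delta_{P_4}(\bm s^*)+\|H\bm d\|_2^2-\|\bm d\|_2^2\\
&=\|\bm d\|_2^2+\|H\bm d\|_2^2.
\end{align*}
For any $\bm s\in[-1,1]^n$, inequality~\eqref{eq:convex} and $\sum_j(c_j-1)=0$ give
\[
\Delta_\Phi(\bm s)\le\sum_j(c_j-1)|s_j|^p\le\sum_{j:\,c_j>1}(c_j-1)=\|\bm d\|_1,
\]
where $p=2$ for $P_3$ and $p=1$ for $P_4$. When $p=1$ and $\bm s$ is the stated indicator vector, both inequalities are equalities.
\end{proof}

All these prejudices are obtained from one linear system: solve $(I-W^T\Lambda)\bm u=\one$ and set $\bm c=(I-\Lambda)\bm u$.

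As an illustration, take the three-node network of~\cite{BBPC}, with susceptibilities $(1,\frac12,0)$ and $w_{ij}=\frac12$ for $i\ne j$. Here
\[
H=\frac17\begin{pmatrix}0&2&5\\0&4&3\\0&0&7\end{pmatrix},\qquad
\bm c=\frac17\begin{pmatrix}0\\6\\15\end{pmatrix}.
\]
We find $H\bm c=(87,69,105)^T/49$, so $P_4(H\bm c)=P_3(\bm c)=261/49$, in agreement with~\eqref{eq:key}. The prejudice $\bm s^*=(0,\frac67,1)$ has $P_3$-shift $2470/2401\approx1.029$. The maximizer reported in~\cite{BBPC}, $(0,0.75,1)$, has shift $811/784\approx1.034$.

\subsection{A remark on local polarization}

A separate statement, \cite[Theorem~2]{BBPC}, says that gFJ never increases the index $NDI(\bm x)=\sum_{i,j}w_{ij}(x_i-x_j)^2$. We have not used it, and it does not hold in that generality. Consider the directed cycle $w_{12}=w_{23}=w_{31}=1$ with susceptibilities $(0,\frac12,0)$, for which $\Lambda W$ is nilpotent. The prejudice $(-1,0,1)$ leads to the final opinion $(-1,\frac12,1)$, and $NDI$ rises from $6$ to $13/2$.

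\section{Conclusions}

We have reproved the criterion of Biondi \emph{et al.} for $P_2$, $P_3$ and $P_4$, including both of its cases, for every stable gFJ model. When all nodes have the same social power, convexity rules out polarization. Otherwise the normalized vector of social powers is itself a polarizing prejudice. Which alternative holds can be read from a zero column of $H$ when there is a naive node, and from the column sums of $H^{-1}$ when there is none.

\end{document}
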